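\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Limits of Multi-Cluster Approximation for\\ Minimum-Time Scheduling in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Angelakis, Ephremides, and Yuan proposed to approximate minimum-time scheduling by dividing the $N$ links of a network into $K$ clusters of interchangeable links. We determine how accurate such a model can be. We allow any clustering, any rate table, and any rescaling of the individual demands, all fixed before the demands are known. For a single receiver with fixed powers and Shannon rates, treating interference as noise, the best worst-case approximation factor for the schedule length is $N^{1/(2K)}$, up to a bounded factor that tends to one as $K$ grows. A fixed accuracy $D>1$ therefore takes $(1+o(1))\ln N/(2\ln D)$ clusters. Uniformly placed users need just as many when the path loss exponent exceeds two and the cell-edge signal-to-noise ratio is $1/N$. For fixed $K$, models that never overstate a rate have the larger factor $\Theta(N^{1/K})$, even if they know the demands. With separate receivers and arbitrary channel gains, the best worst-case factor is $\sqrt N$, up to logarithmic factors, for every $K$ from $1$ to $N/2$.
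\end{abstract}

\section{Introduction}

The Minimum-Time Scheduling Problem (MTSP) asks how a set of interfering links should share a channel so as to empty their queues as early as possible. He, Angelakis, Ephremides, and Yuan \cite{HAEY} showed that it reduces to a linear program (LP) of size $O(N^K)$ if the $N$ links form $K$ clusters and the rates in each cluster depend only on the numbers of active links in the clusters. They call this structure Multi-Cluster Cardinality-based Rates (MCCR). They then use MCCR to approximate a cell with arbitrarily placed users, and report errors of a few percent with at most six clusters. We ask how far this approximation can be improved by better clusters and better rates.

An example shows the obstacle. A base station serves $k$ users with signal-to-noise ratio (SNR) $1$ and $k$ users with SNR $1/k$. Each user has traffic that it could send alone in one second. The weak users hardly disturb each other, and together they finish within two seconds. The strong users need at least $k\ln 2$ seconds. The two populations thus look alike one user at a time, but differ by a factor of order $k$ when taken as a whole. A model that puts them in one cluster must be wrong by a factor of order $\sqrt k$ in one of the two comparisons. We show that, in a single cell, this effect determines the worst-case accuracy for every $K$.

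\subsection{Related Work}

Angelakis et al.\ \cite{AEHY} proved that MTSP is $\mathcal{NP}$-hard for general channel gains and tractable for one cluster. They also characterized when it is optimal to serve the links one at a time (TDMA). The closest work to ours is \cite{HAEY}. It clusters the users by k-means on their distances to the base station, and derives an estimate and two bounds for the optimum from the mean and extreme distances in each cluster. Their accuracy is assessed by simulation. We know of no earlier worst-case guarantee or impossibility result for MCCR approximation. A question of the same kind has been studied for a different simplified model, conflict graphs, by Halld\'orsson and Tonoyan \cite{HT}.

Several of our tools have precedents. Geometric classes of link lengths are standard in wireless scheduling \cite{GOW}. That on-off transmission can replace power control when rates are linear is known from \cite{RL}, and the sum-rate optimality of TDMA in a cell with high SNR from \cite{IH}. Virtual users appear in rate splitting \cite{RU}. Our measure of accuracy is a diagonal version of the Banach--Mazur distance \cite{TJ}. For arbitrary gains we use John's ellipsoid in the manner of \cite{GHIM}, and random intersection graphs \cite{KSS}.

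\subsection{Contributions and Organization}

Let $D(N,K)$ be the best approximation factor that $K$-cluster models, chosen independently of the demands, can guarantee for all cells with $N$ links and Shannon rates. Our main result is that, for all $N$ and $K$,
\begin{equation}\label{eq:main}
\left(\frac{N}{30K^4}\right)^{1/(2K)}\;\le\; D(N,K)\;\le\;\left(500K^3N\right)^{1/(2K)} .
\end{equation}
The lower bound holds for arbitrary rate tables. The upper bound is attained by a cell whose users lie on $K$ circles, with rescaled demands.

Section~\ref{sec:model} gives the definitions. Section~\ref{sec:lower} proves the lower bound in \eqref{eq:main}. It also shows that, for fixed $K$, models that never overstate a rate have exponent $1/K$ in place of $1/(2K)$. Section~\ref{sec:upper} proves the upper bound, and shows that the number of clusters can be made independent of $N$ by leaving this class of models and splitting links. Section~\ref{sec:random} treats uniformly placed users with a cell-edge SNR that decays as a power of $N$. There the optimal number of clusters for a fixed accuracy is logarithmic in $N$, while exact k-means, at path loss exponent $4$, needs a power of $N$. Section~\ref{sec:general} treats arbitrary channel gains, and Section~\ref{sec:conclusion} concludes.

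\section{System Model}\label{sec:model}

\subsection{Minimum-Time Scheduling in a Cell}

A \emph{cell} consists of $N$ links with a common receiver, unit noise, and fixed received powers (SNRs) $p_1,\dots,p_N>0$. A \emph{group} $S$ is a set of simultaneously active links. We write $p(S)=\sum_{i\in S}p_i$, and $\one_S$ for the indicator vector of $S$. The rate of link $i\in S$, in nats, is
\begin{equation}\label{eq:rate}
\ln\Big(1+\frac{p_i}{1+p(S\setminus\{i\})}\Big)=-\ln(1-u_i),\qquad u_i=\frac{p_i}{1+p(S)} .
\end{equation}
The $u_i$ of a group sum to less than one, so at most one of them exceeds $1/2$.

We measure the demand $d_i$ of link $i$ by the time $x_i=d_i/\ln(1+p_i)$ that the link would need alone. In these units its rate is $\rho_i(S)=\rho(p_i,p(S\setminus\{i\}))\le1$, where
\[
\rho(p,I)=\frac{\ln\big(1+p/(1+I)\big)}{\ln(1+p)} .
\]
The optimal schedule length for $x\ge0$ is
\begin{equation}\label{eq:lp}
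T(x)=\min\Big\{\sum_S t_S\;:\;\sum_{S\ni i}\rho_i(S)\,t_S\ge x_i\ \text{ for all } i,\quad t\ge0\Big\}.
\end{equation}
We write $T_p$ when the cell must be named. Removing a link from a group never lowers the other rates. Hence equality constraints, as used in \cite{HAEY}, give the same value, and links without demand can be ignored. The function $T$ is monotone, positively homogeneous, and subadditive.

Let $\psi(p)=p/\ln(1+p)$. This function is increasing, and $1\le\psi(p)\le1+p$.

\begin{lemma}\label{lem:rho}
Let $0<p\le q$ and $I,\eta\ge0$.
\begin{enumerate}
\item[(a)] $\rho(p,\cdot)$ is decreasing and convex, and $\rho(p,I+\eta)\ge\rho(p,I)/(1+\eta)$.
\item[(b)] $1/(1+I)\le\rho(p,I)\le\psi(p)/(1+I)$.
\item[(c)] $\rho(p,I)\le\rho(q,I)\le\rho(p,I)\,\psi(q)/\psi(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity and convexity follow by differentiating $\ln(1+I+p)-\ln(1+I)$. Concavity of the logarithm gives $\ln(1+\theta y)\ge\theta\ln(1+y)$ for $0\le\theta\le1$. With $\theta=(1+I)/(1+I+\eta)$ this yields the inequality in (a). With $\theta=1/(1+I)$ it yields the left side of (b), and with $\theta=p/q$ the right side of (c). The right side of (b) is $\ln(1+y)\le y$.

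For the left side of (c), put $z=1/(1+I)$ and $v=\ln(1+p)$, so that $\rho(p,I)=\ln(1-z+ze^v)/v$. The numerator is convex in $v$ and vanishes at $v=0$. The quotient is therefore nondecreasing in $v$.
\end{proof}

\begin{lemma}\label{lem:length}
We have $T(x)\le\max_i x_i+\sum_i p_ix_i$. If $p_i\le1$ whenever $x_i>0$, then $T(x)\ge\sum_i x_i\ln(1+p_i)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rho}(b), the group $S$ delivers $\one_S$ within time $1+p(S)$. Apply this to the sets $\{i:x_i>z\}$ and integrate over $0\le z<\max_i x_i$ to obtain the first claim. If all SNRs in $S$ are at most one, its sum-rate in nats is at most $\sum_{i\in S}p_i/(1+p(S)-p_i)\le1$. This gives the second claim.
\end{proof}

\subsection{Cluster Models and Their Distortion}

A \emph{$K$-cluster model} of a network has three ingredients.
\begin{itemize}
\item A partition of the $N$ links into at most $K$ clusters. The \emph{profile} $g(S)=(g_1,\dots,g_K)$ of a group lists its number of links in each cluster.
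\item A table of rates $r^j_g\ge0$. A link of cluster $j$ has rate $r^j_{g(S)}$ in every group $S$ that contains it. Single-link rates are positive.
\item A weight $\lambda_i>0$ for each link.
\end{itemize}
Let $M_0(y)$ be the value of \eqref{eq:lp} with these rates and demands $y$. It is monotone, positively homogeneous, and invariant under permutations within clusters. The model estimates $T(x)$ by
\[
M(x)=M_0(\lambda x),
\]
where products of vectors are taken entrywise. By \cite[Theorem~1]{HAEY}, $M(x)$ is the value of an LP of size $O(N^K)$. The estimate and the bounds $\check T$ and $\hat T$ of \cite{HAEY} are models in this sense. They use the weights $\lambda_i=\ln(1+p_i)$, which leave the demands $d_i$ unchanged.

The \emph{distortion} of a model is
\[
\sup_{x}\frac{T(x)}{M(x)}\cdot\sup_{x}\frac{M(x)}{T(x)},
\]
where $x$ ranges over the nonzero demand vectors. By continuity, strictly positive demands give the same suprema. The distortion is at most $D$ exactly when the weights can be multiplied by a common constant so that
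\begin{equation}\label{eq:sandwich}
M(x)\le T(x)\le D\,M(x)\qquad\text{for all }x\ge0 .
\end{equation}
As in \cite{HAEY}, the model depends on the channel but not on the demands. Without some restriction of this kind, a single cluster with a suitable rate would reproduce $T(x)$ exactly. We let $D(N,K)$ be the supremum, over all cells with $N$ links, of the infimum of the distortions of their $K$-cluster models.

\section{Lower Bounds for a Single Cell}\label{sec:lower}

\subsection{Arbitrary Models}

The weights can hide part of the difference between two links of a cluster. Single-link demands limit how much they can hide.

\begin{lemma}\label{lem:swap}
If two groups $S$ and $S'$ have the same profile in a model of distortion $D$, then $T(\one_S)\le D^2\,T(\one_{S'})$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:sandwich} and put $\mu_i=1/M_0(\one_{\{i\}})$. By symmetry, $\mu$ is constant on each cluster. Since $T(\one_{\{i\}})=1$ and $M(\one_{\{i\}})=\lambda_i/\mu_i$, we have $\lambda_i\le\mu_i\le D\lambda_i$. Therefore
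\[
T(\one_S)\le D\,M_0(\lambda\one_S)\le D\,M_0(\mu\one_S)=D\,M_0(\mu\one_{S'})\le D^2M_0(\lambda\one_{S'})\le D^2\,T(\one_{S'}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For all $N,K\ge1$ there is a cell with $N$ links, all of SNR at most one, such that every $K$-cluster model has distortion at least $\big(N/(30K^4)\big)^{1/(2K)}$.
\end{theorem}

\begin{proof}
We may assume $N>30K^4$, since distortion is at least one. Divide the links into $K+1$ \emph{levels}, numbered $0,\dots,K$, each with at least $n$ links, where
\begin{equation}\label{eq:nk}
n=\Big\lfloor\frac{N}{K+1}\Big\rfloor\ge\frac{N}{4K},\qquad k=\Big\lceil\frac nK\Big\rceil\ge\frac{N}{4K^2}.
\end{equation}
Let $R=(k/K^2)^{1/K}>1$, and give level $a$ the SNR $s_a=(K/k)R^a$. Thus $K/k\le s_a\le1/K$.

Consider a model of distortion $D$. Every level has at least $k$ links in some one cluster. As there are more levels than clusters, one cluster contains $k$ links from each of two levels $a<b$. These two sets have the same profile. Lemmas~\ref{lem:swap} and~\ref{lem:length} give
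\[
D^2\ge\frac{k\ln(1+s_b)}{1+ks_a}\ge\frac{ks_b/(1+1/K)}{(1+1/K)\,ks_a}\ge\frac{R}{(1+1/K)^2}.
\]
Hence $D^{2K}\ge k/(e^2K^2)\ge N/(30K^4)$.
\end{proof}

\subsection{Conservative Models}

Call a model \emph{conservative} if it never overstates a rate, that is, if $r^j_{g(S)}/\lambda_i\le\rho_i(S)$ for every group $S$ and every link $i\in S$ of cluster $j$. Its schedules are then feasible in the cell, and $M\ge T$. The upper bound $\hat T$ of \cite{HAEY} comes from a conservative model. For this class it is meaningful to choose the model after the demands are known. The next theorem shows that, for fixed $K$, the worst-case factor is $\Theta(N^{1/K})$ with or without that knowledge.

\begin{theorem}\label{thm:conservative}
Let $N>K\ge1$.
\begin{enumerate}
\item[(a)] There are a cell with $N$ links and a demand vector $x$ such that every conservative $K$-cluster model has $M(x)\ge N^{1/K}\,T(x)/(30K^2)$.
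\item[(b)] Every cell with $N$ links has a conservative $K$-cluster model with $M(x)\le5N^{1/K}\,T(x)$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take the levels and the numbers $n,k$ of \eqref{eq:nk}, now with SNRs $s_a=k^{a/K-1}\in[1/k,1]$. Let $x_i=1/(np_i)$. By Lemma~\ref{lem:length}, $T(x)\le k/n+N/n\le5K$.

As before, some cluster contains a set $A$ of $k$ links of level $a$ and a set $B$ of $k$ links of a level $b>a$. Let a group $S$ contain $h\ge1$ links of $A$, and let $i$ be one of them. Some group with the same profile as $S$ contains $i$ together with $h-1$ links of $B$. The model is conservative, so the rate at which it serves $x_i$ in $S$ is at most
\[
\rho\big(s_a,(h-1)s_b\big)\le\frac{\psi(1)}{1+(h-1)s_b}\le\frac1{h\,s_b\ln2}.
\]
Thus no group serves $A$ at a total rate above $1/(s_b\ln2)$. The total demand of $A$ is $k/(ns_a)\ge1/(Ks_a)$, and so $M(x)\ge k^{1/K}(\ln2)/K$. Since $4K^2\le4^K$, \eqref{eq:nk} gives $k^{1/K}\ge N^{1/K}/4$. The claim follows because $(\ln 2)/20>1/30$.

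(b) Put $R=N^{1/K}$, $Q_j=R^j/N$, and $q_i=\min\{1,\max\{p_i,1/N\}\}$. Assign link $i$ to the smallest $j\in\{1,\dots,K\}$ with $q_i\le Q_j$. Then $Q_j\le Rq_i$, and $p_i\le Q_j$ if $j<K$. Take all weights equal to one. A link of cluster $K$ has rate one when alone, and all rates are zero in any other group that meets cluster $K$. In the remaining groups every link has rate $1/(1+\sum_jg_jQ_j)$. This model is conservative by Lemma~\ref{lem:rho}(b).

Serve cluster $K$ by TDMA and the other links as in Lemma~\ref{lem:length}. As $Q_K=1$, we obtain
\[
M(x)\le\max_ix_i+R\sum_iq_ix_i\le(1+R)\max_ix_i+R\sum_i\min\{p_i,1\}\,x_i .
\]
We have $\max_ix_i\le T(x)$. For the last sum, use $\ln(1+p)\ge\min\{p,1\}\ln2$ and, for $0\le u\le1/2$, $-\ln(1-u)\le2u\ln2$. By \eqref{eq:rate}, $\min\{p_i,1\}\rho_i(S)\le2u_i$ for all but at most one link of $S$. Hence $\sum_{i\in S}\min\{p_i,1\}\rho_i(S)\le3$ for every group, and the last sum is at most $3T(x)$. Altogether $M(x)\le(1+4R)T(x)$.
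\end{proof}

\begin{remark}
In \cite{HAEY}, $\hat T$ is further reduced by replaying its schedule with the true rates. That step uses information outside the cluster model, and our lower bounds do not apply to its output.
\end{remark}

\section{Construction of Near-Optimal Cluster Models}\label{sec:upper}

To reach the exponent $1/(2K)$, we first confine the SNRs to a bounded range and then round them to $K$ values.

\subsection{Very Strong and Very Weak Links}

The first lemma is an approximate decomposition result. Strong links can be served alone at little cost, whatever the rest of the cell and the demands may be.

\begin{lemma}\label{lem:strong}
Let $P\ge3$, let $A=\{i:p_i\ge P\}$, and let $B$ contain the other links. Then
\[
T(x)\le\sum_{i\in A}x_i+T(x\one_B)\le(1+1/P)\,T(x).
\]
Consequently, lowering all SNRs in $A$ to $P$ changes $T(x)$ by a factor of at most $1+1/P$ in either direction.
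\end{lemma}

\begin{proof}
The first inequality is subadditivity. For the second, consider a group $S$ that is active for one time unit. Let
\[
v=\frac{1+p(S\cap B)}{1+p(S)}=1-\sum_{i\in S\cap A}u_i .
\]
Replace $S$ by the group $S\cap B$, active for time $v$, and by the single links $i\in S\cap A$, active for times $\rho_i(S)$. A link of $S\cap B$ now sends $-v\ln(1-u_i/v)$ nats. This is at least $-\ln(1-u_i)$ by convexity, so no link is served less than before. The time used is
\[
1+\sum_{i\in S\cap A}f_i(u_i),\qquad f_i(u)=\frac{-\ln(1-u)}{\ln(1+p_i)}-u .
\]
Each $f_i$ is convex, with $f_i(0)=0$ and $f_i\big(p_i/(1+p_i)\big)=1/(1+p_i)$. As $u_i\le p_i/(1+p_i)$, every term is at most $1/P$. Moreover $f_i(1/2)\le0$, because $p_i\ge3$. A term can therefore be positive only if $u_i>1/2$, which holds for at most one link. The time used is thus at most $1+1/P$. Applying the replacement to all groups of an optimal schedule proves the second inequality.

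The last statement holds because the middle expression does not depend on the SNRs in $A$.
\end{proof}

\begin{lemma}\label{lem:weak}
Let the cell $q$ arise from $p$ by raising some SNRs to values at most $\eta$, with $\sum_i(q_i-p_i)\le\eta$. Then $T_p(x)$ and $T_q(x)$ differ by a factor of at most $1+\eta$.
\end{lemma}

\begin{proof}
Fix a group and a link $i$ in it. Let $I$ and $I'$ be the interference at $i$ in $p$ and in $q$, so that $I\le I'\le I+\eta$. By Lemma~\ref{lem:rho},
\[
\frac{\rho(p_i,I)}{1+\eta}\le\rho(p_i,I')\le\rho(q_i,I')\le\frac{\psi(q_i)}{\psi(p_i)}\,\rho(p_i,I)\le(1+\eta)\rho(p_i,I).
\]
So all coefficients of the two LPs agree within the stated factor.
\end{proof}

\subsection{Rounding the SNRs}

A link can imitate a weaker one by staying silent for part of the time. On average it then causes the interference of the weaker link. Hence each link pays only for its own rounding, and the weights can absorb the direction of that rounding. Define the increasing function $\Phi(p)=p\,\psi(p)=p^2/\ln(1+p)$.

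\begin{lemma}\label{lem:thin}
Let $p$ and $q$ be cells with $1/D\le\Phi(p_i)/\Phi(q_i)\le D$ for all $i$. Put $\lambda_i=p_i/q_i$ if $p_i\le q_i$, and $\lambda_i=\psi(q_i)/\psi(p_i)$ otherwise. Then
\[
T_q(\lambda x)\le T_p(x)\le D\,T_q(\lambda x)\qquad\text{for all }x\ge 0 .
\]
\end{lemma}

\begin{proof}
Take a schedule that delivers $x$ in $p$. In each group $S$, keep each link $i$ independently with probability $\theta_i=\min\{1,p_i/q_i\}$. Divide the time of $S$ among its subsets according to the resulting probabilities, and run this schedule in $q$.

Given that $i$ is kept, its expected interference is $\sum_{l\in S\setminus\{i\}}\theta_lq_l\le I$, where $I=p(S\setminus\{i\})$. By Lemma~\ref{lem:rho}(a) and Jensen's inequality, its average rate over the time of $S$ is at least $\theta_i\rho(q_i,I)$. By Lemma~\ref{lem:rho}(c), this is at least $\lambda_i\rho(p_i,I)$ in both cases of the definition of $\lambda_i$. Hence $T_q(\lambda x)\le T_p(x)$.

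Exchanging the two cells gives weights $\lambda'$ with $T_p(\lambda'y)\le T_q(y)$ for all $y$. They satisfy
\[
\lambda_i\lambda_i'=\min\{\Phi(p_i)/\Phi(q_i),\,\Phi(q_i)/\Phi(p_i)\}\ge1/D .
\]
Therefore $T_p(x)\le D\,T_p(\lambda'\lambda x)\le D\,T_q(\lambda x)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider a cell with $N$ links and smallest SNR $p_{\min}$, and let $L=\min\{N,\max\{1,1/p_{\min}\}\}$. For every $K\ge1$, the cell has a $K$-cluster model of distortion at most $(500K^3L)^{1/(2K)}$. Its rate table is that of a cell with at most $K$ distinct SNRs.
\end{theorem}

\begin{proof}
Put $\eta=1/(4K)$. Lower all SNRs above $4K$ to $4K$, and raise all SNRs below $\eta/L$ to $\eta/L$. Lemma~\ref{lem:strong} applies to the first step. The second step changes nothing unless $L=N$, in which case Lemma~\ref{lem:weak} applies. Together the two steps contribute a factor of at most $(1+\eta)^4\le e^{1/K}$ to the distortion.

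All values $\ln\Phi(p_i)$ now lie in one interval of length
\[
\ln\frac{\Phi(4K)}{\Phi(\eta/L)}\le\ln\frac{(4K)^2}{\eta/L}=\ln(64K^3L).
\]
Cut this interval into $K$ equal parts. Choose $q_i$ so that $\ln\Phi(q_i)$ is the midpoint of the part containing $\ln\Phi(p_i)$. Links with equal $q_i$ are interchangeable, so the cell $q$ with the weights of Lemma~\ref{lem:thin} is a $K$-cluster model. Its distortion is at most $e^{1/K}(64K^3L)^{1/(2K)}$, and $64e^2<500$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}.

\begin{corollary}\label{cor:count}
For all $N$ and $K$ we have $\frac16N^{1/(2K)}\le D(N,K)\le23\,N^{1/(2K)}$. The ratio $D(N,K)/N^{1/(2K)}$ tends to one as $K\to\infty$, uniformly in $N$. For fixed $D>1$, the least number of clusters that gives distortion at most $D$ in every cell with $N$ links is
\[
\frac{\ln N+O(\ln\ln N)}{2\ln D}.
\]
\end{corollary}

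\begin{proof}
The factors $(30K^4)^{1/(2K)}$ and $(500K^3)^{1/(2K)}$ are largest at $K=1$ and tend to one. For the last claim, take logarithms in \eqref{eq:main}. For large $N$, the upper bound shows that $\lceil(\ln N+4\ln\ln N)/(2\ln D)\rceil$ clusters suffice. By the lower bound, any smaller sufficient $K$ satisfies $2K\ln D\ge\ln N-\ln(30K^4)=\ln N-O(\ln\ln N)$.
\end{proof}

\subsection{Splitting Links}

Theorem~\ref{thm:lower} relies on each link being represented by a single link of the model. This assumption cannot be dropped. In a \emph{split model}, link $i$ is represented by one or more virtual links, each with demand $\lambda_ix_i$.

\begin{theorem}\label{thm:split}
For $0<\varepsilon\le1/3$, every cell with $N$ links has a split model with at most $N^2$ virtual links, $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ clusters, and distortion at most $(1+\varepsilon)^7$.
\end{theorem}

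\begin{proof}
Round every SNR below $\varepsilon$ up to a multiple of $\varepsilon/N$, and call the resulting cell $q$. By Lemma~\ref{lem:weak} this costs distortion $(1+\varepsilon)^2$. Replace each of these links by $q_iN/\varepsilon\le N$ copies, each with SNR $\varepsilon/N$ and demand $x_i$. Every other link is its own single copy. Let $T'(x)$ be the optimal length in the new cell. We claim that $T_q(x)\le T'(x)\le(1+\varepsilon)^2T_q(x)$.

Given a schedule for $q$, activate all copies of a link together. The rates of unsplit links do not change. If a split link $i$ had interference $I$, then by Lemma~\ref{lem:rho}(b) each copy has rate at least $1/(1+I+\varepsilon)\ge\rho(q_i,I)/(1+\varepsilon)^2$. This proves the right inequality.

Conversely, let a group contain a fraction $\theta_i$ of the copies of each link $i$. Activate the links of $q$ independently with probabilities $\theta_i$. By Jensen's inequality, link $i$ has average rate at least $\theta_i\,\rho(q_i,\sum_{l\ne i}\theta_lq_l)$. By Lemma~\ref{lem:rho}(a) and (c), this is at least the mean rate of its copies, counting inactive copies as zero. This proves the left inequality.

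Finally, apply Lemma~\ref{lem:strong} with $P=1/\varepsilon$, at a cost of $(1+\varepsilon)^2$. The unsplit SNRs now lie in $[\varepsilon,1/\varepsilon]$, where $\Phi$ varies by a factor of at most $\varepsilon^{-3}$. Lemma~\ref{lem:thin} with $D=1+\varepsilon$ rounds them to $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ values. The copies of SNR $\varepsilon/N$ form one further cluster.
\end{proof}

\section{Application to Randomly Placed Users}\label{sec:random}

The count in Corollary~\ref{cor:count} does not depend on a contrived placement. Let $N$ users be independent and uniform in the unit disk around the base station. A user at distance $\ell$ has SNR $N^{-\beta}\ell^{-\alpha}$. Here $\alpha>2$ is the path loss exponent and $N^{-\beta}$, with $0<\beta\le1$, is the cell-edge SNR. By a \emph{k-means partition} we mean a global minimizer of the within-cluster sum of squares (WCSS) of the distances, which is the clustering objective of \cite{HAEY}.

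\begin{theorem}\label{thm:random}
Fix $\alpha>2$, $0<\beta\le1$, and $D>1$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] Let $K_D$ be the least number of clusters in a model of distortion at most $D$. Then $K_D/\ln N\to\beta/(2\ln D)$ in probability.
\item[(b)] Let $\alpha=4$ and fix $0<\gamma<\beta/3$. With probability tending to one, every model whose clusters form a k-means partition with $K\le N^{\beta/3-\gamma}$ has distortion greater than $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bound is Theorem~\ref{thm:upper} with $L\le N^\beta$. For the lower bound, fix $0<\gamma<\beta/3$. Put $R=(1+\gamma)^2D^2$ and $s_a=N^{\gamma-\beta}R^a$. Let \emph{band} $a$ consist of the users with SNR in $[s_a,(1+\gamma)s_a]$, for all integers $a\ge0$ with $(1+\gamma)s_a\le N^{-\gamma}$. There are $(\beta-2\gamma+o(1))\ln N/\ln R$ bands.

For $s\ge N^{-\beta}$, a user has SNR at least $s$ with probability $(N^\beta s)^{-2/\alpha}$. Put $\delta=\gamma(1-2/\alpha)/2$ and $c=1-(1+\gamma)^{-2/\alpha}$. The expected size of band $a$ is
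\[
cN(N^\beta s_a)^{-2/\alpha}\ge c\,(N^\beta s_a)^{1-2/\alpha}/s_a\ge cN^{2\delta}/s_a .
\]
By the Chernoff bound, with probability tending to one every band $a$ has at least $N^\delta/s_a$ users. We claim that, on this event and for large $N$, the following holds.

\smallskip
$(*)$ \emph{If one cluster contains at least a fraction $1/\ln^2N$ of each of two bands, then the distortion exceeds $D$.}
\smallskip

Indeed, let the bands be $a<b$. The cluster contains $k=\lceil N^\delta/(s_b\ln^2N)\rceil$ users of each. By Lemmas~\ref{lem:swap} and~\ref{lem:length}, the squared distortion is at least
\[
\frac{k\ln(1+s_b)}{1+k(1+\gamma)s_a}\ge\frac{1-N^{-\gamma}}{N^{-\delta}\ln^2N+(1+\gamma)/R},
\]
which tends to $(1+\gamma)D^2$. This proves $(*)$.

If there are fewer clusters than bands, assign to each band a cluster that contains a largest share of it. This share is at least $1/\ln^2N$, and two bands get the same cluster, so $(*)$ applies. Hence $K_D$ is at least the number of bands. Letting $\gamma\to0$ proves (a).

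(b) Put $r=N^{-\beta/4+\gamma/2}$, the distance at which the SNR is $N^{-2\gamma}$. With probability tending to one, $(*)$ holds together with two further properties. First, at most $2Nr^2$ users lie within distance $r$. Second, every interval of distances of length $w$ contains at most $2Nw+N^{0.6}$ users. The latter holds because the distance has density at most $2$, and the empirical distribution function deviates by more than $t$ from the true one with probability at most $2e^{-2Nt^2}$ \cite{Massart}.

The clusters of a k-means partition are intervals of distances. Suppose that two of them lie in $[0,r]$. Merging them raises the WCSS by at most $2Nr^4=2N^{1-\beta+2\gamma}$. The largest cluster has $n\ge N/K\ge N^{2/3}$ users. It is neither of these two, since $N/K>2Nr^2$ for large $N$. Let $z_1\le\dots\le z_n$ be its distances and let $h=\lfloor n/2\rfloor$. For $i\le h$,
\[
z_{i+h}-z_i\ge\frac{h+1-N^{0.6}}{2N}\ge\frac{n}{5N}.
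\]
Splitting this cluster after $z_h$ therefore gives two parts whose means differ by at least $n/(5N)$. The WCSS falls by at least
\[
\frac{h(n-h)}{n}\Big(\frac n{5N}\Big)^2\ge\frac{N}{125K^3}\ge\frac{N^{1-\beta+3\gamma}}{125}.
\]
For large $N$ the merge and the split together improve the partition, a contradiction.

Hence at most two clusters meet $[0,r]$. For large $N$ at least three bands lie within distance $r$. Two of them have at least half of their users in the same cluster, and $(*)$ completes the proof.
\end{proof}

\begin{remark}
These results are consistent with the experiments in \cite{HAEY}, which use power $30$~dBm, noise $-100$~dBm, and distances up to $250$~m. With channel gain $\ell^{-4}$, every SNR is then at least $2560$. By Lemma~\ref{lem:strong}, TDMA is within $0.04$ percent of optimal for all demands, so one cluster with weights already has distortion at most $1.0004$. The growth of $K$ with $N$ is caused by users below $0$~dB.
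\end{remark}

\section{Networks with Arbitrary Channel Gains}\label{sec:general}

We now give each link its own receiver and allow any nonnegative gain matrix with positive direct gains, as in \cite{AEHY}. Rates still follow the Shannon formula with interference treated as noise. Demands are again measured in single-link transmission times, and models and distortion are defined as before. In this setting $N/2$ clusters are, in the worst case, hardly better than one.

\begin{theorem}\label{thm:general}
\leavevmode
\begin{enumerate}
\item[(a)] Every network with $N$ links has a one-cluster model of distortion at most $\sqrt{N(1+\ln N)}$.
\item[(b)] For all sufficiently large $N$ there is a network with $N$ links, unit powers and noise, and gains in $\{0,1\}$, such that every model with at most $N/2$ clusters has distortion at least $\sqrt N/(250\lceil\ln N\rceil^3)$.
\end{enumerate}
\end{theorem}

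\begin{proof}
(a) The function $x\mapsto T(|x|)$ is a norm on $\mathbb R^N$. By John's theorem (see \cite{TJ}), its unit ball contains a unique ellipsoid $E$ of maximum volume and is contained in $\sqrt N E$. The ball is invariant under sign changes of the coordinates, so $E$ is axis-parallel. Hence there are weights with $\|\lambda x\|_2/\sqrt N\le T(x)\le\|\lambda x\|_2$ for all $x\ge0$.

Let every link in a group of size $k$ have rate $1/\sqrt k$. Each rate vector has Euclidean norm one, so $M_0(y)\ge\|y\|_2$. If $y_1\ge\dots\ge y_N$, keeping every link active until it finishes gives
\[
M_0(y)\le\sum_ky_k\big(\sqrt k-\sqrt{k-1}\big)\le\sum_k\frac{y_k}{\sqrt k}\le\sqrt{1+\ln N}\,\|y\|_2 .
\]
The two pairs of inequalities prove (a).

(b) All direct gains are one. The cross gains are given by the adjacency matrix of a graph $G$ on the links. A nonempty independent set $S$ has $T(\one_S)=1$. In any group, a link with $d$ neighbors in the group has rate $\rho(1,d)\le1/((1+d)\ln2)$. The Caro--Wei inequality \cite{AS} states that, in any graph, the sum of $1/(1+d)$ over the vertices is at most the size of a largest independent set. Hence
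\begin{equation}\label{eq:cw}
T(\one_U)\ge\frac{|U|\ln2}{w}\qquad\text{if $U$ contains no independent set larger than $w$.}
\end{equation}

Put $h=\lceil\ln N\rceil$, $m=2Nh$, $\theta=1/(10h\sqrt N)$, and $t=2h^2+1$. Choose sets $F_1,\dots,F_m$ by putting each link in each set independently with probability $\theta$. Two links are adjacent in $G$ unless some $F_j$ contains both. Thus each $F_j$ is independent. We show that the following three properties hold with probability tending to one.
\begin{enumerate}
\item[(i)] Each link lies in at most $2m\theta$ sets, and each set has at most $2N\theta$ links.
\item[(ii)] Every independent set of size $t$ has more than $h$ links in some $F_j$.
\item[(iii)] For every bijection $\sigma:A\to B$ between disjoint sets of $\lceil N/4\rceil$ links, there is an index $j$ such that $U_j=\sigma(F_j\cap A)$ has at least $N\theta/8$ links and $|U_j\cap F_l|\le h$ for all $l$.
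\end{enumerate}
Property (i) follows from the Chernoff bound.

For (ii), call a set of $t$ links \emph{bad} if it is independent, each of its links lies in at most $2m\theta$ sets, and each $F_j$ contains at most $h$ of its links. Fix $t$ links and reveal their memberships one link at a time. Suppose that the first $a$ links respect the two bounds. At most $2m\theta a$ sets meet them. To be nonadjacent to all of them, the next link must lie in at least $b=\lceil a/h\rceil$ of these sets. Since $2m\theta^2=1/(25h)$, this has probability at most
\[
\frac{(2m\theta^2a)^b}{b!}\le(e/25)^b\le e^{-2a/h}.
\]
Multiplying over $a=1,\dots,t-1$, the fixed set is bad with probability at most $e^{-t(t-1)/h}\le N^{-2t}$. There are at most $N^t$ sets of $t$ links, so with probability tending to one none is bad. Together with (i), this gives (ii).

For (iii), fix $\sigma$ and condition on the sets $F_l\cap B$, assuming that each has at most $2N\theta$ links. Since $A$ and $B$ are disjoint, $U_1,\dots,U_m$ are then independent random subsets of $B$, each containing every link independently with probability $\theta$. For any $j$ and $l$,
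\[
\Pr\big(|U_j\cap F_l|>h\big)\le(2N\theta^2)^h\le50^{-h}\le N^{-3}.
\]
Also, $|U_j|\ge N\theta/8$ with probability $1-o(1)$. For large $N$, each $j$ thus has the required properties with probability at least $1/2$, independently of the other indices. So the probability that (i) holds while (iii) fails for this $\sigma$ is at most $2^{-m}\le N^{-1.3N}$. There are at most $N^N$ choices of $\sigma$, and (iii) follows.

Fix sets with all three properties, and consider a model with $K\le N/2$ clusters that satisfies \eqref{eq:sandwich}. There are at least $(N-K)/2\ge N/4$ disjoint pairs of links, each pair within one cluster. Take $\lceil N/4\rceil$ of them, and let $\sigma$ map a link of larger weight in each pair to its partner. Choose $j$ as in (iii) and put $S=F_j\cap A$. Symmetry within clusters and monotonicity give $M(\one_{U_j})\le M(\one_S)$. Therefore
\[
T(\one_{U_j})\le D\,M(\one_{U_j})\le D\,M(\one_S)\le D\,T(\one_S)=D .
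\]
By (ii) and (iii), $U_j$ contains no independent set larger than $2h^2$. Now \eqref{eq:cw} gives
\[
D\ge\frac{N\theta\ln2}{16h^2}\ge\frac{\sqrt N}{250h^3}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have determined the worst-case accuracy of demand-independent MCCR models for a cell with Shannon rates. No choice of clusters, rates, and weights improves on $N^{1/(2K)}$ by more than a bounded factor, and a cell with $K$ circles and rescaled demands attains this order. For fixed $K$, conservative models incur the square of this factor. Splitting links removes the dependence of the cluster count on $N$. With arbitrary gains, the worst-case distortion stays within logarithmic factors of $\sqrt N$ for all $K\le N/2$. Two questions remain open: the least number of clusters needed by split models, and the optimal distortion when there are many receivers and the gains follow path loss in the plane.

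\end{document}
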